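\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\Bet}{\mathit{Bet}\,}
\newcommand{\dBet}{\langle\mathit{Bet}\rangle}
\newcommand{\E}{{\bf E}}
\newcommand{\F}{{\bf F}}
\newcommand{\FCM}{\mbox{\bf F+(CM)}}
\newcommand{\HE}{{\bf HE}}
\newcommand{\caL}{\mathcal{L}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\All}{\mathsf{All}}
\newcommand{\Acy}{\mathsf{Acy}}
\newcommand{\Ord}{\mathsf{Ord}}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\Step}{\mathit{Step}}
\newcommand{\up}{{\uparrow}}

\title{Dyadic Operators beyond Obligation:\\ A Complexity Dichotomy at Modal Depth One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Dyadic Operators beyond Obligation}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In \AA qvist's system $\E$, a conditional obligation says that a fixed modal formula of depth one holds throughout the submodel determined by the condition. Every other formula of depth one defines a dyadic operator in the same way; strong permission and several preference operators are examples. We classify all finite sets of such operators. Over arbitrary preference models, validity is co-NP-complete, with quadratic countermodels, if one of three operations preserves all the defining formulas: replacing betterness by the empty, the identity or the universal relation. Otherwise validity is EXPTIME-complete and countermodels have no polynomial bound. We prove corresponding dichotomies for finite acyclic models (co-NP or EXPTIME) and for finite partial orders (co-NP or PSPACE), which characterize the systems $\F$ and $\FCM$.
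\end{abstract}

\section{Introduction}

Preference-based deontic logic evaluates norms against a relation of betterness between worlds. Following Hansson~\cite{Han69}, the obligation $\bigcirc(B/A)$ is checked in two stages: one discards the worlds where $A$ fails, and then asks whether $B$ holds at the best of those that remain. \AA qvist's system $\E$~\cite{Aqv84} results when betterness is an arbitrary relation. The stronger systems $\F$ and $\FCM$ add conditions that guarantee the existence of best worlds.

Reasoning in these systems is no harder than in classical logic. For $\FCM$ the co-NP bound goes back to Friedman and Halpern~\cite{FH94}. For $\E$ it was obtained by Ciabattoni, Olivetti and Parent~\cite{COP} from their hypersequent calculus $\HE^+$. Rozplokhas~\cite{Roz24} settled the case of $\F$ and gave quadratic countermodels for all three.

The proof in~\cite{COP} has a curious aspect. The calculus unfolds $\bigcirc(B/A)$ into $\Box(A\wedge\Bet\neg A\to B)$, where the auxiliary modality $\Bet$ means ``at all better worlds''. As the authors observe, $\E$ is much easier than the bimodal logic in which this unfolding takes place. Indeed, with $\Box$ ranging over all worlds, that logic is EXPTIME-complete~\cite{BRV01}. Yet obligation is only one of many notions that can be unfolded in this manner. Others are strong permission, read as a sufficient condition for being best (cf.~\cite{vB79}), and preference between propositions in the $\forall\exists$ sense~\cite{vBGR09}. This suggests a question: \emph{which operators definable from $\Bet$ can be added to $\E$ without losing its low complexity and its small countermodels?}

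We answer it for all operators that follow Hansson's two stages and whose second stage is a formula without nested occurrences of $\Bet$. We call such a formula a \emph{pattern}. Say that a pattern survives an operation on models if, whenever it is valid in a model, it is still valid after the operation. The obligation pattern survives replacing betterness by the identity relation, and also replacing it by the universal relation. Now add finitely many operators to $\E$. If all their patterns survive the first replacement, or all survive the second, the logic is co-NP-complete and has quadratic countermodels. \emph{In every other case} it is EXPTIME-complete and lacks the polysize model property. We also classify the languages that do not contain $\bigcirc$, treat the finite semantics of $\F$ and $\FCM$, and extend the result for unconstrained models to several relations.

Two features of the classification deserve mention.
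\begin{itemize}
\item The criterion is decidable, and usually easy to check by hand. It shows, for instance, that strong permission makes $\E$ EXPTIME-complete, and that two operators can be harmless separately and hard together.
\item The small models on the easy side are adapted from~\cite{FH94,Roz24}. Our main contribution is the converse: when these constructions do not apply, no other construction gives polynomial models. One reduction proves this for all sets of patterns and all three classes of models.
\end{itemize}

The result is in the style of Schaefer's theorem~\cite{Sch78}. Earlier classifications of this kind for modal and description logics vary the Boolean connectives and the choice between box and diamond~\cite{HSS10,MS13}, or the frame conditions~\cite{HS08}. Here all Boolean connectives are present, and the parameter is the truth condition of the operators. The closest languages we know of are the relational syllogistics~\cite{PM09,IV12}, which treat particular lists of sentence forms such as ``all $A$ are related to some $B$''. It is known from that work, and from description logic, that combining existential with universal requirements on successors can lead to EXPTIME-hardness.

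\section{System $\E$ and its dyadic operators}\label{sec:prelim}

We first define the operators, and then the conditions that separate the easy cases from the hard ones.

A \emph{preference model} is a triple $M=(W,\succ,V)$, where $W\neq\emptyset$, ${\succ}\subseteq W\times W$, and $V(x)$ is the set of atoms true at $x$. We put $x\up=\{y\mid y\succ x\}$ and say that $x$ \emph{sees} the members of $x\up$. A set $D$ is \emph{upward closed} if $x\up\subseteq D$ for all $x\in D$. A member of $D$ is \emph{best} in $D$ if it sees no member of $D$. The formula $\Box A$ holds at $x$ if $A$ holds at all worlds, $\Diamond$ is the dual of $\Box$, and $\Bet A$ holds at $x$ if $A$ holds throughout $x\up$. We write $\dBet A$ for $\neg\Bet\neg A$. A formula is \emph{valid in} $M$ if it holds at all worlds of $M$.

Throughout, $\K$ is one of three classes of \emph{finite} frames, or of the models based on them:
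\begin{center}
$\All$: all frames;\qquad $\Acy$: acyclic frames;\qquad $\Ord$: strict partial orders.
\end{center}
Each is closed under induced subframes and finite disjoint unions. The formulas built from $\Box$ and $\bigcirc$ that are valid over these classes are exactly the theorems of $\E$, $\F$ and $\FCM$, respectively~\cite{COP,Roz24}.

\begin{definition}\label{def:op}
A \emph{pattern} $\psi(p_1,\dots,p_k)$ is a Boolean combination of the atoms $p_i$ and of formulas $\Bet\beta$, with $\beta$ propositional in these atoms. It defines an operator $[\psi](B_1,\dots,B_k/A)$ as follows. Restrict $M$ to the worlds that satisfy $A$, and make $p_i$ true at those which satisfy $B_i$ in $M$. Then $[\psi](B_1,\dots,B_k/A)$ holds, at any world of $M$, iff the resulting structure is empty or $\psi$ is valid in it.

For a finite set $\Psi$ of patterns, $\caL[\Psi]$ is the language with the Boolean connectives, $\Box$, and the operators $[\psi]$ for $\psi\in\Psi$. Operators may be nested freely.
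\end{definition}

Equivalently, $[\psi](\vec B/A)$ stands for $\Box(A\to\psi^A(\vec B))$, where $\psi^A$ results from $\psi$ by replacing each $\Bet\beta$ with $\Bet(A\to\beta)$. The pattern
$$o\ :=\ \Bet\bot\to p$$
defines $\bigcirc(B/A)$, so $\caL[\{o\}]$ is the language of $\E$. The set $\Psi$ is always fixed, and constants may depend on it.

A \emph{colour} for $\psi$ is a subset of $\{p_1,\dots,p_k\}$. The truth of $\psi$ at a world depends only on the colour $v$ of that world and the set $N$ of colours it sees. Accordingly we say that $\psi$ \emph{admits} or \emph{rejects} $(v,N)$. A \emph{$\psi$-model} is a model over $p_1,\dots,p_k$ in which $\psi$ is valid. A \emph{support} of $\psi$ over $\K$ is the empty set or the set of all colours of some $\psi$-model in $\K$. Note that the colours of an upward closed subset of such a model form a support.

\begin{definition}\label{def:tame}
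A pattern $\psi$ is \emph{empty-stable}, \emph{identity-stable} or \emph{universal-stable} over $\K$ if every $\psi$-model in $\K$ remains a $\psi$-model, not necessarily in $\K$, when $\succ$ is replaced by $\emptyset$, by the identity, or by $W\times W$, respectively. It is \emph{linear-stable} if every $\psi$-model in $\Ord$ remains a $\psi$-model when $\succ$ is replaced by any strict linear order extending it.

A set $\Psi$ is \emph{tame over} $\K$ if one of the properties listed for $\K$ below holds, over $\K$, of all members of $\Psi$:
\begin{center}
\begin{tabular}{l@{\qquad}l}
$\All$: & empty-stable, identity-stable, universal-stable;\\
$\Acy$: & empty-stable, universal-stable;\\
$\Ord$: & empty-stable, linear-stable.
\end{tabular}
\end{center}
\end{definition}

\begin{lemma}\label{lem:steps}
A pattern $\psi$ is empty-, identity- or universal-stable over $\K$ iff, for every support $C$ over $\K$ and every $v\in C$, it admits $(v,\emptyset)$, $(v,\{v\})$ or $(v,C)$, respectively. It is linear-stable iff, for all supports $N\subseteq C$ over $\Ord$ and all colours $v$, it admits $(v,C)$ whenever it admits $(v,N)$.
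\end{lemma}
\begin{proof}
The first claim restates the definition. For the second, assume the condition on supports, and take a linear extension of a $\psi$-model in $\Ord$. The sets seen by a world before and after the extension are both upward closed in the original order. Their colours thus form supports $N\subseteq C$, and $\psi$ remains true.

Conversely, let $\psi$ be linear-stable and admit $(v,N)$. Take the disjoint union of two $\psi$-models $H_N,H_C\in\Ord$ with colour sets $N\subseteq C$, omitting a model whose colour set is empty. Add a world of colour $v$ that sees exactly $H_N$. This is a $\psi$-model in $\Ord$. In a linear extension where the new world is worst, it sees exactly the colours in $C$. \qed
\end{proof}

The following bounds hold whether or not $\Psi$ is tame. The argument is standard.

\begin{lemma}\label{lem:upper}
Satisfiability for $\caL[\Psi]$ is in EXPTIME over $\All$ and $\Acy$, and in PSPACE over $\Ord$.
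\end{lemma}
\begin{proof}
Subformulas headed by $\Box$ or by an operator have the same truth value at all worlds. Try all assignments of values to them. After these values are substituted for the inner occurrences, an assignment requires one formula $\gamma$ to be valid, and each of linearly many formulas $\chi$ to hold somewhere. These formulas have polynomial size and contain no modality except unnested $\Bet$. By closure under disjoint unions, each $\chi$ can be treated separately.

Over $\Ord$ it suffices to test whether $\chi\wedge\gamma\wedge\Bet\gamma$ is satisfiable in a finite strict partial order. This is the satisfiability problem of GL, which is in PSPACE~\cite{CZ97}.

For the other classes, say that a valuation \emph{realizes} a formula \emph{over} a set $Z$ of valuations if the formula holds at a world with that valuation when it sees a suitable subset of $Z$. One witness for each false $\Bet$-subformula is enough, so this can be tested in exponential time. Consider the monotone map sending $Z$ to the set of valuations that realize $\gamma$ over $Z$. The valuations occurring in models of $\gamma$ form its greatest fixed point for $\All$, and its least fixed point for $\Acy$. Compute this set by iteration, and check whether some valuation realizes $\gamma\wedge\chi$ over it. \qed
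\end{proof}

Two remarks are in order. First, tameness is decidable by Lemmas~\ref{lem:steps} and~\ref{lem:upper}, since being a support is a satisfiability question. The first three kinds of stability also have a syntactic form: they say that $\Box\psi\to\Box\psi'$ is valid over $\K$, where $\psi'$ replaces each $\Bet\beta$ by $\top$, by $\beta$, or by $\Box\beta$.

Second, the procedures in Lemma~\ref{lem:upper} remain correct if $\All$ is allowed to contain infinite frames, and $\Acy$ and $\Ord$ infinite frames without infinite chains of ever better worlds. The valid formulas are therefore the same. We do not consider limit assumptions that are imposed only on the definable subsets of an infinite model.

\section{Small models for tame operators}\label{sec:small}

We shrink a given model by keeping a few worlds together with witnesses for what they see, and by redefining betterness on the witnesses. This is the method that \cite{FH94,Roz24} use for the conditional alone.

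Let $\varphi\in\caL[\Psi]$ have length $n$ and hold at a world $x_0$ of $M=(W,\succ,V)\in\K$. Let $\theta_1,\theta_2,\dots$ be its subformulas headed by an operator. Each $\theta_i=[\psi_i](\vec B/A)$ determines a partial colouring $c_i$ of $W$, defined on the $A$-worlds by $c_i(x)=\{p_l\mid M,x\models B_l\}$. We write $c_i[Y]$ for the set of colours that $c_i$ takes on $Y\subseteq W$. Thus $\theta_i$ is true iff $\psi_i$ admits $(c_i(x),c_i[x\up])$ for all $x$ in the domain of $c_i$. In that case $c_i[D]$ is a support for every upward closed $D$.

Let $X$ consist of $x_0$, a world falsifying $B$ for each false subformula $\Box B$, and a world witnessing the failure of each false $\theta_i$. Then $|X|=O(n)$. A \emph{sample} of $Y\subseteq W$ is obtained by choosing, for each $i$ and each colour in $c_i[Y]$, one member of $Y$ with that colour. It has $O(n)$ elements.

\begin{lemma}\label{lem:copy}
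Let $(W',\succ')$ be a frame and let $\pi:W'\to W$ satisfy the following, where $\up$ refers to $\succ'$ when applied to members of $W'$.
\begin{itemize}
\item[(a)] Each $x\in X$ has a preimage $x'$ with $c_i[\pi(x'\up)]=c_i[x\up]$ for all $i$.
\item[(b)] If $\theta_i$ is true in $M$ and $c_i(\pi(y))$ is defined, then $\psi_i$ admits $(c_i(\pi(y)),c_i[\pi(y\up)])$.
\end{itemize}
Then $\varphi$ holds at some world of $M'=(W',\succ',V\circ\pi)$.
\end{lemma}
\begin{proof}
We show by induction that a subformula of $\varphi$ holds at $y$ in $M'$ iff it holds at $\pi(y)$ in $M$. The atomic and Boolean cases are immediate. A true $\Box B$ stays true by the induction hypothesis, and a false one stays false because $X$ lies in the image of $\pi$. By the induction hypothesis, the colouring determined by $\theta_i$ in $M'$ is $c_i\circ\pi$. So a false $\theta_i$ stays false by (a), and a true one stays true by (b). \qed
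\end{proof}

\begin{theorem}\label{th:small}
If $\Psi$ is tame over $\K$, every formula of $\caL[\Psi]$ of length $n$ that is satisfiable in $\K$ has a model in $\K$ with $O(n^2)$ worlds.
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:copy}, with $\pi$ sending each copy of a world to its original. A copy of $x$ that sees exactly a sample of $x\up$ satisfies the requirements in (a) and (b). For the other worlds we check (b) using Lemma~\ref{lem:steps}. The size bound is evident in each case.

\smallskip\noindent
\emph{Empty-stability over any class; identity- or universal-stability over $\All$.}
For $x\in X$ choose a sample $Y_x$ of $x\up$. Let $Y$ be the union of these sets and a sample of $W$, and let $W'$ be the disjoint union of $X$ and $Y$. Each $x$ in the first part sees $Y_x$ in the second. On the second part put the empty, identity or universal relation, as appropriate. A world $y$ of this part then sees the colours $\emptyset$, $\{c_i(y)\}$ or $c_i[W]$, and (b) follows. In the first case the frame is a strict partial order, so it lies in all three classes.

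\smallskip\noindent
\emph{Universal-stability over $\Acy$.}
List $W$ so that each world comes after all those it sees. Enlarge $X$ to $X^+$ by adding, for every $i$, the first world of each colour of $c_i$. Choose samples $Y_x$ of $x\up$ for $x\in X^+$, and let $W'=X^+\cup\bigcup_xY_x$. Each $x\in X^+$ sees $Y_x$. Each $y\in W'\setminus X^+$ sees the members of $X^+$ listed before it. The frame is acyclic.

For such a $y$, let $D$ be the set of all worlds of $W$ listed before $y$. Then $D$ is upward closed, and $y$ now sees exactly the colours $c_i[D]$. Moreover $c_i(y)\in c_i[D]$ whenever $c_i(y)$ is defined, as $y$ is not the first world of its colour. This gives (b).

\smallskip\noindent
\emph{Linear-stability over $\Ord$.}
List $W$ as before. For $x\in X$ let $Y_x$ be the sample of $x\up$ that takes the first member of each colour. Turn $Y_x\cup\{x\}$ into a chain in which each world sees the earlier ones, and let $W'$ be the disjoint union of these chains. For $y\in Y_x$, let $D$ consist of the members of $x\up$ listed before $y$. In its chain, $y$ sees exactly the colours $c_i[D]$. In $M$, transitivity makes $y\up$ and $D$ upward closed and gives $y\up\subseteq D$. Hence (b) holds. \qed
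\end{proof}

\section{A lower bound for all other operators}\label{sec:hard}

In this section $\Psi$ is not tame over $\K$. From this assumption alone we simulate alternating Turing machines in $\caL[\Psi]$.

\paragraph{Proof idea:}
A world $x$ stores a configuration and two successor configurations. We must force each successor to be the current configuration of some world, although each of our formulas compares two worlds on only a bounded number of bits. Since $\Psi$ is not tame, a Ramsey argument yields finitely many requirements on $x$ that can be met one at a time, but never all by the same set of worlds. The condition of a dyadic operator lets us choose which worlds count for which requirement. A world that passes a comparison of bits counts for just one requirement, whereas a world that fails it counts for all of them. If $x$ sees only worlds with the wrong configuration, a bounded number of bits exposes enough of them, and $x$ has to meet all the requirements with one set.

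\subsection*{Incompatible requirements}

\begin{definition}
A \emph{probe} is a tuple $(\psi,H,v,U)$ such that $\psi\in\Psi$, $H\in\K$ is an irreflexive $\psi$-model, $U$ is a set of worlds of $H$, and $\psi$ admits $(v,N)$, where $N$ is the set of colours of $U$. If $\K=\Ord$, we also require $U$ to be upward closed.
\end{definition}

\begin{lemma}\label{lem:probes}
There is a finite set of probes containing:
\begin{enumerate}
\item[(P1)] a probe $(\psi,H,v,U)$ such that $\psi$ rejects $(v,\emptyset)$;
\item[(P2)] if $\K=\All$, a probe $(\psi,H,v,U)$ such that $\psi$ rejects $(v,\{v\})$;
\item[(P3)] a probe $(\psi^*,H^*,v^*,U^*)$ such that $\psi^*$ rejects $(v^*,C^*)$, where $C^*$ is the set of colours of $H^*$.
\end{enumerate}
If $\K\neq\Ord$, then in addition $v^*\in C^*$, and the set contains a probe of the form $(\psi^*,H^*,u,U)$ for each $u\in C^*$.
\end{lemma}
\begin{proof}
Consider those of empty-, identity- and universal-stability that are listed for $\K$. For each of them choose $\psi\in\Psi$ and a $\psi$-model $H\in\K$ witnessing its failure. We may take $H$ irreflexive. This needs proof only for $\All$, where we pass to $H\times\{0,1\}$ and let $(w,b)$ see $(w',1-b)$ whenever $w$ sees $w'$; each world keeps its colour and the set of colours it sees. Now take the probes $(\psi,H,V(w),w\up)$ for all worlds $w$ of $H$. This gives everything except (P3) for $\Ord$.

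For that case Lemma~\ref{lem:steps} provides $\psi^*\in\Psi$, a colour $v^*$ and supports $N\subseteq C^*$ such that $(v^*,N)$ is admitted and $(v^*,C^*)$ is rejected. Let $H^*$ be the disjoint union of models with these supports, and let $U^*$ be the first of them (empty if $N=\emptyset$). \qed
\end{proof}

Fix such a set of probes. By an \emph{embedding} we mean an isomorphism onto an induced subframe. The next lemma is the folklore Ramsey property of lexicographic products.

\begin{lemma}\label{lem:ramsey}
There is an irreflexive frame $Q\in\K$ with the following property. For every $S\subseteq Q$, the frames of the probes either all embed into $S$ or all embed into $Q\setminus S$.
\end{lemma}
\begin{proof}
Let $F$ be the disjoint union of the frames of the probes. Let $Q=F\times F$, where $(x',y')\succ(x,y)$ iff $x'\succ x$, or $x'=x$ and $y'\succ y$. Irreflexivity, acyclicity and being a strict partial order all pass from $F$ to $Q$. As $F$ is irreflexive, each set $\{x\}\times F$ is a copy of $F$. If none of these lies in $S$, choose $(x,y_x)\notin S$ for every $x$. These points form a copy of $F$ as well. \qed
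\end{proof}

An \emph{index} $j$ is a probe $(\psi_j,H,v_j,U)$ of our set together with an embedding of its frame into $Q$. We write $Q_j$ and $U_j$ for the images of $H$ and $U$, and $c_j$ for the colouring that $Q_j$ inherits from $H$. The number of indices is a constant.

\subsection*{The reduction}

A \emph{game} $G$ consists of a string $a_0\in\{0,1\}^m$ and propositional formulas $\Acc(a)$ and $\Step(a,b^0,b^1)$, whose arguments are strings of length $m$. If $\Step(a,b^0,b^1)$ holds, we say that $a$ \emph{moves} to $b^0$ and to $b^1$. We consider only games without infinite sequences of moves. A \emph{winning tree} for a string $a$ is a finite binary tree labelled by strings, with $a$ at the root, such that each leaf satisfies $\Acc$ and each inner node satisfies $\Step$ together with its two children.

Alternating polynomial space equals EXPTIME, and alternating polynomial time equals PSPACE~\cite{CKS81}. Hence it is EXPTIME-hard to decide whether $a_0$ has a winning tree. It is PSPACE-hard for games that come with a bound $T$, in unary, on the number of consecutive moves. To see this, let strings encode a configuration together with a counter that decreases at each move. The children of a universal configuration are its two successors, and those of an existential one are two copies of either successor.

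For $\All$ and $\Acy$ we reduce from the first problem and put $P=3$. For $\Ord$ we reduce from the second and put $P=T+3$.

A \emph{kind} is a tuple $(s,d,j,q)$ consisting of a \emph{phase} $s\in\mathbb{Z}_P$, a \emph{direction} $d\in\{0,1,\mathit{root}\}$, an index $j$ and a point $q\in Q$. We use one atom for each kind, and $3m$ further atoms that give each world $x$ three strings $a(x),b^0(x),b^1(x)$. A world is \emph{open} if $\Acc(a(x))$ is false. Let $h=|C^*|$. A \emph{test} is an assignment of bits to at most $|Q|+h^2$ of the positions $1,\dots,m$, and a string \emph{passes} the test if it agrees with it. There are polynomially many kinds and tests.

\begin{definition}\label{def:roles}
Let $\kappa$ be a kind of phase $s$, $e\in\{0,1\}$, $\alpha$ a test and $j$ an index. With respect to $(\kappa,e,\alpha,j)$, a world $x$ is
\begin{itemize}
\item a \emph{source} if it is open, has kind $\kappa$, and $b^e(x)$ passes $\alpha$;
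\item an \emph{own target} if it has kind $(s+1,e,j,q)$ for some $q\in Q_j$, and $a(x)$ passes $\alpha$;
\item a \emph{foreign target} if it has kind $(s+1,e,j',q)$ for some index $j'$ and some $q\in Q_j$, and $a(x)$ fails $\alpha$.
\end{itemize}
Sources receive the colour $v_j$, and targets of either sort the colour $c_j(q)$.
\end{definition}

Being a source does not depend on $j$. If a partial colouring $c$ gives colour $v$ to the worlds satisfying a propositional formula $D_v$, we write $\psi\langle c\rangle$ for $[\psi](B_1,\dots,B_k/\bigvee_vD_v)$, where $B_l=\bigvee\{D_v\mid p_l\in v\}$. This formula says that $\psi$ is valid on the coloured worlds. Let $\Phi_G$ be the conjunction of the following formulas.
\begin{enumerate}
\item[(1)] $\Box\delta\wedge\Diamond\rho$. Here $\rho$ says that the direction is $\mathit{root}$, and $\delta$ says that the world has exactly one kind, that $\Acc(a)\vee\Step(a,b^0,b^1)$ holds, and that $\rho$ implies $a=a_0$.
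\item[(2)] For all $(\kappa,e,\alpha,j)$, the formula $\psi_j\langle c\rangle$, where $c$ colours the sources and both sorts of targets as in Definition~\ref{def:roles}.
\item[(3)] The next formulas are included only if $\K=\Acy$. Let $u_0=v^*$ and $C^*=\{u_1,\dots,u_h\}$. For $0\leq i\leq h$ fix an index $j_i$ whose probe has the form $(\psi^*,H^*,u_i,U)$. For all $\kappa$, $e$ and all tests $\alpha_0,\dots,\alpha_h$, no two of which are passed by the same string, include $\psi^*\langle c\rangle$. Here $c$ colours, for each $i$, the sources and the own targets of $(\kappa,e,\alpha_i,j_i)$.
\end{enumerate}
Since $h$ and $Q$ are fixed, $\Phi_G$ is computable from $G$ in polynomial time.

\begin{lemma}\label{lem:complete}
If $a_0$ has a winning tree, then $\Phi_G$ has a model in $\K$.
\end{lemma}
\begin{proof}
Prune the tree so that no inner node satisfies $\Acc$. Replace each node $\nu$ by a \emph{block} of worlds $(\nu,j,q)$, one for each index $j$ and each $q\in Q$. This world has kind $(s,d,j,q)$, where $s$ is the depth of $\nu$ modulo $P$, and $d$ records whether $\nu$ is child $0$, child $1$ or the root. Its strings are the labels of $\nu$ and of its children; at leaves, $b^0$ and $b^1$ are arbitrary. Then (1) holds.

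Let $(\nu,j,q)$ see $(\nu,j,q')$ whenever $q'\succ q$ in $Q$. Let it also see $(\nu',j',q')$ for each child $\nu'$ of $\nu$, each index $j'$ and each $q'\in U_{j'}$. If $\K=\Ord$, take the transitive closure. No edge leads towards the root, so the frame is in $\K$. It has three properties.
\begin{enumerate}
\item[(i)] Each block is a disjoint union of copies of $Q$, one for each index.
\item[(ii)] If $\nu'$ is a child of $\nu$ and $q\in Q_j$, then a world in the block of $\nu$ sees $(\nu',j,q)$ iff $q\in U_j$. The transitive closure does not affect this, because $U_j$ is then upward closed within $Q_j$.
\item[(iii)] An edge that neither stays in a block nor leads to a child block exists only for $\Ord$. It increases the depth by at least $2$ and at most $T$, and so does not change the phase by $-1$, $0$ or $1$.
\end{enumerate}
Consider a formula in (2), and let $s$ be the phase of $\kappa$. All coloured worlds have phase $s$ or $s+1$.

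A source sees no source, since sources have the same kind and $Q$ is irreflexive. The targets it sees lie in the block of its child $e$. The string $a$ of that block passes $\alpha$, so the only coloured worlds there are those of $Q_j$ in copy $j$. By (ii), the source sees exactly the colours $c_j[U_j]$. The definition of a probe ensures that $\psi_j$ admits $(v_j,c_j[U_j])$.

A target sees no coloured world outside its own copy of $Q$, by (i), (iii) and $P\geq3$. The coloured worlds of that copy are exactly those of $Q_j$, with the colouring $c_j$, and they form a $\psi_j$-model. So the formula holds.

The same argument applies to (3). A source for $\alpha_i$ finds, in the block of its child $e$, a string that passes $\alpha_i$ and none of the other tests. It therefore sees exactly the colours $c_{j_i}[U_{j_i}]$, while the targets form copies of $H^*$. \qed
\end{proof}

\begin{lemma}\label{lem:sound}
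If $\Phi_G$ holds in $M\in\K$, then $a_0$ has a winning tree all of whose labels are of the form $a(x)$ with $x$ in $M$.
\end{lemma}
\begin{proof}
If $\K=\Ord$, call a world \emph{reliable} when it sees no world of its own kind. In the other two classes call every world reliable. A kind that occurs in $M$ occurs at a reliable world. Likewise, a kind that occurs in $x\up$ occurs at a reliable member of $x\up$. For $\Ord$, take a best member of that kind and use transitivity. We prove:
\begin{quote}
$(*)$\quad If $x$ is reliable and open, and $e\in\{0,1\}$, then $a(y)=b^e(x)$ for some reliable $y$.
\end{quote}
The lemma follows. Indeed, by (1), $(*)$ and induction on the longest sequence of moves, $a(x)$ has a winning tree of the required form for every reliable $x$. By (1), some reliable world has $a(x)=a_0$.

Suppose that $(*)$ fails for $x$ and $e$. Let $b=b^e(x)$, let $\kappa$ be the kind of $x$, and let $s$ be its phase.

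\smallskip\noindent
\emph{Step 1: worlds of kind $\kappa$.}
If $\K\neq\Acy$, put $I_0=\emptyset$. If $\K=\Acy$, replace $x$ by a best world among the open worlds of kind $\kappa$ whose string $b^e$ equals $b$. Then $(*)$ still fails for $x$. Let $Z$ be the set of strings $b^e(y)$, for $y\in x\up$ open and of kind $\kappa$. We have $b\notin Z$.

We claim that $|Z|<h$. Otherwise take $b$ and $h$ members of $Z$. Some set of at most $h^2$ positions distinguishes these strings pairwise. Their restrictions to these positions are tests $\alpha_0,\dots,\alpha_h$ as in (3), with $\alpha_0$ coming from $b$. In the corresponding colouring $x$ has colour $v^*$ and sees every colour in $C^*$, and no other colours are used. This contradicts (P3).

So there is a set $I_0$ of fewer than $h$ positions on which each member of $Z$ differs from $b$.

\smallskip\noindent
\emph{Step 2: the test.}
Let $S$ be the set of those $q\in Q$ for which $x$ sees a world of kind $(s+1,e,j',q)$ for some $j'$. For each $q\in S$ choose a reliable such world $y_q\in x\up$. Since $(*)$ fails, $a(y_q)$ differs from $b$ at some position $i_q$. Let $\alpha$ be the restriction of $b$ to $I_0\cup\{i_q\mid q\in S\}$. This is a test, and $x$ is a source for $\kappa$, $e$ and $\alpha$.

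Unless $\K=\All$, the world $x$ sees no source. For $\Acy$ this follows from the choice of $I_0$, and for $\Ord$ from reliability.

Now let $j$ be any index. For $q\in S\cap Q_j$ the world $y_q$ is a foreign target. Conversely, every target seen by $x$ has its point in $S\cap Q_j$. So the targets seen by $x$ have exactly the colours $c_j[S\cap Q_j]$. By (2), for \emph{every} index $j$,
$$
\psi_j\text{ admits }
\begin{cases}
(v_j,\ c_j[S\cap Q_j]) & \text{if $x$ sees no source,}\\
(v_j,\ c_j[S\cap Q_j]\cup\{v_j\}) & \text{if $x$ sees a source.}
\end{cases}
$$

\smallskip\noindent
\emph{Step 3: the index.}
Apply Lemma~\ref{lem:ramsey} to $S$. If the probes embed into $S$, take an index $j$ with the probe (P3) and $Q_j\subseteq S$. Then $\psi^*$ admits $(v^*,C^*)$ in either case above, because the second case arises only for $\All$, where $v^*\in C^*$. This contradicts (P3).

Otherwise take an index $j$ with $Q_j\cap S=\emptyset$, whose probe is (P1) if $x$ sees no source and (P2) if it sees one. Then $\psi_j$ admits $(v_j,\emptyset)$ or $(v_j,\{v_j\})$, respectively, again a contradiction. \qed
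\end{proof}

\section{The dichotomy for $\E$, $\F$ and $\FCM$}

We can now put the two halves together.

\begin{theorem}[Dichotomy]\label{th:main}
Let $\Psi$ be a finite set of patterns, and let $\K$ be $\All$, $\Acy$ or $\Ord$.
\begin{enumerate}
\item If $\Psi$ is tame over $\K$, then validity for $\caL[\Psi]$ over $\K$ is co-NP-complete. Every non-valid formula of length $n$ has a countermodel in $\K$ with $O(n^2)$ worlds.
\item Otherwise validity is EXPTIME-complete if $\K$ is $\All$ or $\Acy$, and PSPACE-complete if $\K$ is $\Ord$. For some $\varepsilon>0$ and infinitely many $n$, there is a non-valid formula of length $n$ whose countermodels in $\K$ all have at least $2^{n^\varepsilon}$ worlds.
\end{enumerate}
It is decidable which case holds.
\end{theorem}
\begin{proof}
In the first case, guess a countermodel of the size given by Theorem~\ref{th:small} and check it in polynomial time. Hardness is inherited from classical logic.

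In the second case, the upper bounds come from Lemma~\ref{lem:upper} and the lower bounds from Lemmas~\ref{lem:complete} and~\ref{lem:sound}, since both complexity classes are closed under complement. For the size bound, let $G$ describe a machine that writes $l$ universally chosen bits and accepts. Every winning tree has at least $2^l$ distinct labels. Hence $\neg\Phi_G$ has length polynomial in $l$ and is not valid, and by Lemma~\ref{lem:sound} all its countermodels have at least $2^l$ worlds. Decidability was noted in Sect.~\ref{sec:prelim}. \qed
\end{proof}

The size bound needs no assumption from complexity theory, and it limits what proof search can achieve. The calculus $\HE^+$ of~\cite{COP} reads a countermodel off a single saturated hypersequent, with one world for each component. If $\Psi$ is not tame, any calculus for $\caL[\Psi]$ with this property needs hypersequents of superpolynomial size.

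We return to the question of the introduction. By \emph{adding $\Psi$ to} $\E$, $\F$ or $\FCM$ we mean taking the formulas of $\caL[\Psi\cup\{o\}]$ that are valid over $\All$, $\Acy$ or $\Ord$, respectively.

\begin{corollary}\label{cor:aqvist}
Let $\Psi$ be a finite set of patterns.
\begin{enumerate}
\item Adding $\Psi$ to $\E$ gives a co-NP-complete logic if, over $\All$, its members are all identity-stable or all universal-stable. Otherwise the logic is EXPTIME-complete.
\item Adding $\Psi$ to $\F$ gives a co-NP-complete logic if its members are all universal-stable over $\Acy$. Otherwise the logic is EXPTIME-complete.
\item Adding $\Psi$ to $\FCM$ gives a co-NP-complete logic if its members are all linear-stable. Otherwise the logic is PSPACE-complete.
\end{enumerate}
\end{corollary}
\begin{proof}
The pattern $o$ admits every $(v,N)$ with $N\neq\emptyset$, so it is identity-, universal- and linear-stable. It is not empty-stable over any of the classes, as a two-element chain with $p$ true only at the better world shows. \qed
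\end{proof}

For the treatment of exceptions, \cite{COP} favours models with a normality relation besides betterness. Our proof extends to models with $z$ unconstrained relations $\succ_1,\dots,\succ_z$ and to patterns with one modality for each, still without nesting. A \emph{flattening} replaces each relation by the empty, the identity or the universal relation, so there are $3^z$ flattenings.

\begin{theorem}\label{th:multi}
Let $\Psi$ be a finite set of patterns over $z$ unconstrained relations. If some flattening turns $\psi$-models into $\psi$-models for all $\psi\in\Psi$, then validity for $\caL[\Psi]$ is co-NP-complete, with quadratic countermodels. Otherwise it is EXPTIME-complete.
\end{theorem}
\begin{proof}
For the upper bounds, use one subset of $Z$ for each relation in Lemma~\ref{lem:upper}, and one sample for each relation in the first construction of Theorem~\ref{th:small}.

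For the lower bound, choose for each flattening a pattern $\psi$, a $\psi$-model $H$, and a world $w$ at which $\psi$ fails after that flattening. Make all relations irreflexive by doubling, as in Lemma~\ref{lem:probes}. The corresponding probe records $\psi$, $H$, the colour of $w$, and the $z$ sets that $w$ sees. Starting from the disjoint union $F$ of these frames, apply the product construction of Lemma~\ref{lem:ramsey} $z$ times, to all relations at once, and call the result $Q$. Given $S_1,\dots,S_z\subseteq Q$, using the argument of that lemma $z$ times yields a copy of $F$ that is contained in or disjoint from each $S_i$.

Define $\Phi_G$ by (1) and (2), with tests of at most $z|Q|$ positions. The proof of Lemma~\ref{lem:complete} applies to each relation separately. In Lemma~\ref{lem:sound}, carry out Step~2 for each relation $\succ_i$. This gives sets $S_i$ and a single test $\alpha$ containing all the chosen positions. Take a copy of $F$ as above, and define a flattening as follows. The relation $\succ_i$ becomes universal if the copy lies in $S_i$. If not, it becomes the identity when $x$ sees a source through $\succ_i$, and empty otherwise.

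Let $j$ be the probe of this flattening, embedded in the chosen copy. In the formula (2) for $(\kappa,e,\alpha,j)$, the world $x$ has the colour of $w$. Through each relation it sees exactly the colours that $w$ sees in the flattened model. So $\psi_j$ fails at $x$, a contradiction. \qed
\end{proof}

Neither restriction in Definition~\ref{def:op} can be dropped from Theorem~\ref{th:main}.

\begin{remark}
\emph{The lower bound needs the condition $A$.} The pattern $\dBet\top\wedge(p\to\Bet\neg p)\wedge(\neg p\to\Bet p)$ is not tame over $\All$, as a two-element cycle shows. But if its operator is used only with the condition $\top$, quadratic models suffice. Use the first construction of Theorem~\ref{th:small} with the empty relation on $Y$. If some $\theta_i$ is true, also pair each $y\in Y$ with a fresh copy of a world that it sees in $M$, and let the two see just each other. Every true $\theta_i$ gives them opposite colours, so Lemma~\ref{lem:copy} applies.
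\end{remark}

\begin{remark}
\emph{The co-NP bound needs depth one.} Let $\Psi$ be non-tame over $\All$, let $g$ be a fresh atom, and put $t=\neg g\wedge\dBet g$. Consider the formulas $\neg t$, $t\to\Bet(g\vee t)$, and $t\to\psi^{\neg g}$ for $\psi\in\Psi$. They have depth at most two, and all are valid whenever $\succ$ is empty or the identity. Yet their operators give an EXPTIME-hard logic. To see this, replace (1) in $\Phi_G$ by
$$\Box(g\vee\delta)\ \wedge\ \neg[\neg t](g/g\vee\rho)\ \wedge\ [t\to\Bet(g\vee t)](g/\top),$$
and each $[\psi](\vec B/A)$ by $[t\to\psi^{\neg g}](\vec B,g/A\vee g)$. A model of $\Phi_G$ becomes a model of the new formula when we add a single $g$-world seen by all the old worlds. Conversely, in a model of the new formula the $t$-worlds include a $\rho$-world and see only $t$-worlds and $g$-worlds, so they form a model of $\Phi_G$. We leave open whether a different criterion yields a dichotomy at greater depth.
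\end{remark}

We close by applying the classification to some operators with a normative reading.

\medskip\noindent
{\bf Permission and preference.} Consider the following statements, each about the $A$-worlds only.
\begin{enumerate}
\item[(a)] Every $B$-world is best (strong permission).
\item[(b)] For every $B$-world there is a better $C$-world ($\forall\exists$-preference).
\item[(c)] Passing to a better world never makes $B$ false.
\item[(d)] The best $B$-worlds are best outright, so that insisting on $B$ costs nothing.
\end{enumerate}
Corollary~\ref{cor:aqvist} gives the table below, whose last three columns show the class for which each extended logic is complete. The listed stability properties follow at once from Lemma~\ref{lem:steps}. Each unlisted one fails on a partial order with two worlds.

\begin{center}\small
\begin{tabular}{l@{\ \ }l@{\ \ }l@{\ \ }c@{\ \ }c@{\ \ }c}
\hline
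 & Pattern & Stability & $\E$ & $\F$ & $\FCM$\\
\hline
(a) & $p\to\Bet\bot$ & empty & EXPTIME & EXPTIME & PSPACE\\
(b) & $p\to\dBet q$ & univ., linear & co-NP & co-NP & co-NP\\
(c) & $p\to\Bet p$ & empty, id. & co-NP & EXPTIME & PSPACE\\
(d) & $p\wedge\Bet\neg p\to\Bet\bot$ & empty, id., univ. & co-NP & co-NP & PSPACE\\
\multicolumn{2}{l}{(b) and (c) together} & none shared & EXPTIME & EXPTIME & PSPACE\\
\hline
\end{tabular}
\end{center}

Strong permission is empty-stable, so on its own it is as easy as obligation. The difficulty comes from having both, since they share no stability property. Concretely, write $\mathsf{P}(B/A)$ for (a), and let $A$ and $B$ be incompatible. The obligation $\bigcirc(B/A\vee B)$ asks each $A$-world to see an $A$-world or a $B$-world. In $\E$ a world can comply by being better than itself, which the countermodels of~\cite{COP} explicitly allow. The permission $\mathsf{P}(\top/A)$ says that no $A$-world sees an $A$-world. It removes this option, and each $A$-world must now see a $B$-world, which may in turn be subject to further norms.

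\end{document}
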